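# Minimax estimation of frontiers and extreme regression risk measures for analytic Gumbel-type tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study extrapolation beyond the sample when the conditional tail of a response is of Gumbel type. The conditional log-density is written as a function of the logarithm of the response, or of its distance to a finite endpoint. It is assumed to be holomorphic in a given half-plane, to grow regularly, and to be Hölder continuous in the covariate. Under these conditions, we obtain minimax rates that are exact on the logarithmic scale.

If the tail behaves like $\exp(-t^{-\kappa})$ at distance $t$ from a frontier, the minimax error for the frontier is
$$\exp\Big\{-(2+o(1))\sqrt{\log n\,\log\log n/(\pi\kappa)}\Big\}$$
in every dimension, whereas the sample maximum converges at a logarithmic rate. For the Regression Value at Risk and the Regression Conditional Tail Moments at any level $n^{-A}$, the minimax error is $n^{-\nu+o(1)}$ with an explicit $\nu>0$. For the Weibull-type tails of the model, $\nu$ is the exponent of ordinary nonparametric regression. The estimators are explicit and do not require the tail parameters to be known.

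**Keywords:** Frontier estimation, Conditional tail moment, Gumbel domain of attraction, Minimax rate, Analytic continuation.

**AMS 2000 subject classification:** 62G32, 62G08, 62C20.

## 1 Introduction

The risk carried by a loss $Y$ in the presence of a covariate $X\in\mathbb R^p$ is commonly summarized by a conditional quantile of small level $\alpha$, or by the moments of $Y$ above it. Kernel estimators of these quantities were studied in [7, 9]. El Methni, Gardes and Girard [10] treated tail moments for every sign of the conditional extreme-value index $\gamma(x)$. They also used them to extrapolate towards the conditional endpoint $y^*(x)$, called the frontier. Two questions remain after their work. Their estimators need many observations above the target quantile, which excludes levels $\alpha\le 1/n$. Moreover, their Corollary 3 covers a finite frontier with $\gamma(x)=0$, but centres the estimator at the frontier only when $\gamma(x)<0$.

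Optimal rates for frontiers are known when the tail vanishes like a power of the distance to the frontier [14, 15, 16]. The case $\gamma(x)=0$ is much harder. For a tail $\exp(-t^{-\kappa})$, the sample leaves an empty band of width about $(\log n)^{-1/\kappa}$ under the frontier. The endpoint estimators designed for this situation [11, 12] converge like a power of $\log n$, even without a covariate. A similar obstacle arises for extreme quantiles of light tails. The methods of [2, 13, 20] have a bias governed by a regularly varying function of $\log n$, and hence generally converge at logarithmic rates. For the frontier, neither smoothness nor a second-order condition removes the obstacle (see Paragraph 4.2).

Many standard distributions in the Gumbel domain have a property that these methods do not use: their log-density is holomorphic in a half-plane of the variable $\log y$, or $-\log(y^*(x)-y)$. This property defines an infinite-dimensional model, and the aim of this paper is to determine how accurately one can extrapolate in it. Under the growth and regularity conditions of Section 3, the answer has two parts.

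- If the empty band has width $e^{-z_n}$, the minimax error for the frontier is $\exp\{-(C+o(1))\sqrt{z_n\log n}\}$. The constant $C$ is explicit and depends neither on the dimension nor on the smoothness in the covariate.
- Quantiles and tail moments at any level $n^{-A}$ can be estimated at a polynomial rate, whose exact exponent is given by a single integral.

The estimators rely on the continuation formula of Carleman, Goluzin and Krylov [1], and the lower bound for the frontier relies on Hermite's interpolation formula [21]. Deterministic extrapolation of analytic functions is studied in [5, 8, 18]. The closest result is that of Brown and Grabovsky [5], who found the exponent $(2/\pi)\arcsin(1/c)$ for continuing a completely monotone function from $[0,1]$ to $c>1$. Their exponent reappears in Corollary 1(i). The present problem differs in three ways: the precision of the data deteriorates along the tail, smoothing in the covariate interacts with continuation, and the frontier is a singular point whose position is unknown. To handle the first, we superpose arcsine kernels, in the spirit of [6].

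Section 2 defines the risk measures and the estimators. The minimax theorems are stated in Section 3 and specialized in Section 4. All proofs are in the Appendix.

## 2 Regression risk measures

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^p\times(0,\infty)$. Write $g$ for the density of $X$. Write $f(\cdot|x)$, $\bar F(\cdot|x)$ and $y^*(x)$ for the density, survival function and right endpoint of $Y$ given $X=x$. As in [9, 10], for $\alpha\in(0,1)$ and $b>0$, set
$$\mathrm{RVaR}(\alpha|x)=\inf\{y:\bar F(y|x)\le\alpha\},\qquad \mathrm{RCTM}_b(\alpha|x)=\mathbb E\big(Y^b\,|\,Y>\mathrm{RVaR}(\alpha|x),X=x\big).$$

The point $x$ is fixed, and $B(x,h)=x+[-h,h]^p$. The endpoint is either finite throughout $B(x,1)$ (the *bounded case*) or infinite throughout $B(x,1)$ (the *unbounded case*). Define
$$\Lambda(z|x')=\begin{cases}y^*(x')-e^{-z}&\text{in the bounded case},\\ e^z&\text{in the unbounded case},\end{cases}\qquad \varphi(z|x')=-\log f(\Lambda(z|x')|x').$$
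We write $\varphi=\varphi(\cdot|x)$ and call $z$ the *depth* of the point $\Lambda(z|x)$. Throughout, $L=\log n$ and
$$k_\tau=\Big(\frac2\pi\int_0^{\pi/2}(\sin u)^{1/\tau}du\Big)^{\tau}\quad(0<\tau\le1),\qquad k_0=1.$$
The function $\tau\mapsto k_\tau$ is continuous, with values in $[2/\pi,1]$.

The estimators use a smoothness index $\beta>0$ and a tuning constant $\varepsilon$ with $0<(2\beta+p+6)\varepsilon\le1/4$. They are set to zero whenever one of the following steps is undefined.

**Kernel estimators.** Let $h_j=n^{-j\varepsilon}$ and $\lambda_j=1-2\varepsilon-(2\beta+p)j\varepsilon$. Let $J$ be the last index with $\lambda_J>0$. Let $w_{i,j}$ be the weights at $x$ of the least squares polynomial fit of degree $\lceil\beta\rceil-1$ on $B(x,h_j)$. Take a Lipschitz kernel $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil1/\varepsilon\rceil$. For $1\le j\le J$, put
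$$\hat f_j(y)=\sum_{i=1}^n\frac{w_{i,j}}{h_1}\mathcal K\Big(\frac{y-Y_i}{h_1}\Big),\qquad \hat\ell_j=-\log\max(\hat f_j,1/n),\qquad\hat\ell_0=0.$$

**Pilot estimators.** Let $Y^+=\max\{Y_i:X_i\in B(x,h_1)\}$. The case is declared bounded if $Y^+\le\log L$, and unbounded otherwise. Set $y_0=Y^+-1$ in the first case and $y_0=1$ in the second. Let
$$\hat y_u=\inf\{y\ge y_0:\hat\ell_1(y)\ge uL\}.$$
Set $d_u=-\log(\hat y_{2u}-\hat y_u)$ in the first case and $d_u=\log\hat y_u$ in the second. Let $\hat\tau$ be the projection of $\log_2(d_{1/4}/d_{1/8})$ on $[0,1]$, and put
$$\hat z_n=4^{\hat\tau}d_{1/4},\qquad\hat\kappa=(\log L)/\hat z_n.$$

**Continuation.** For $\mu,R>0$, the function
$$\Phi_{\mu,R}(z)=\mu\int_0^1\arcsin(Rv^{\hat\tau}/z)\,dv$$
is holomorphic off $[-R,R]$. A function $D$ on $[0,R]$ is continued to $r>R$ by
$$\mathcal E_{\mu,R}[D](r)=\frac{e^{-\Phi_{\mu,R}(r)}}{\pi}\int_0^R\operatorname{Im}\big(e^{\Phi_{\mu,R}(z-i0)}\big)\frac{D(z)}{r-z}\,dz.\tag{1}$$
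We use the values
$$\mu_j=\lambda_jL/\pi,\qquad R_j=(1-\varepsilon)k_{\hat\tau}\lambda_j^{\hat\tau}\hat z_n,\qquad\Phi_j=\Phi_{\mu_j,R_j}.$$

**Frontier estimator.** A candidate frontier $y$ is tested by comparing two continuations of the estimated log-density. Let
$$\psi_y(z)=e^{-\hat\kappa z}\hat\ell_1(y-e^{-z}),\qquad R_\pm(r)=(1+\hat\tau)(1\pm\varepsilon)^2r^2/\mu_1,$$
$$T(y,r)=\mathcal E_{\mu_1,R_+(r)}[\psi_y](r)-\mathcal E_{\mu_1,R_-(r)}[\psi_y](r).$$
Define $\bar r>0$ by $R_+(\bar r)=R_1$, and set
$$\mathcal C_n=\Big\{y:\ |y-Y^+|\le e^{-\hat z_n/2},\ \ |T(y,r)|\le e^{-(1-3\varepsilon)r}\text{ for all }r\in[\hat z_n/5,\bar r]\Big\},\qquad\hat y_n^*=\sup\mathcal C_n.\tag{2}$$

**Estimators of the risk measures.** Let $\hat\Lambda(z)=\hat y_n^*-e^{-z}$ or $\hat\Lambda(z)=e^z$, according to the declared case. Each increment $\hat D_j=(\hat\ell_j-\hat\ell_{j-1})\circ\hat\Lambda$ is continued separately:
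$$\tilde D_j(z)=\begin{cases}\hat D_j(z)&\text{if }z\le(1+\varepsilon)R_j,\\ \mathcal E_{\mu_j,R_j}[\hat D_j](z)&\text{otherwise.}\end{cases}$$
Put $\tilde f(\hat\Lambda(z))=\exp\{-\sum_{j=1}^J\tilde D_j(z)\}$ for $0<z\le\varepsilon^{-1/2}\hat z_n$, and $\tilde f=0$ elsewhere. Finally,
$$\widehat{\mathrm{RVaR}}(\alpha|x)=\inf\Big\{y:\int_y^\infty\tilde f\le\alpha\Big\},\qquad\widehat{\mathrm{RCTM}}_b(\alpha|x)=\frac1\alpha\int_{\widehat{\mathrm{RVaR}}(\alpha|x)}^\infty y^b\tilde f(y)\,dy.\tag{3}$$

## 3 Main results

Let $\kappa\ge0$, and let $M:(0,1]\to[1,\infty)$ be an arbitrary function. Let $H$ be an increasing bijection of $[0,\infty)$ whose inverse is regularly varying at infinity with index $\tau\in[0,1)$. Write $\Pi=\{\operatorname{Re}z>-1\}$. The first assumption concerns the tail at $x$.

**(A.1)** The function $\varphi$ extends holomorphically to $\Pi$. For every $\xi\in(0,1]$,
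$$|\varphi(z)|\le M(\xi)e^{\kappa\operatorname{Re}z+\xi|z|}\qquad(z\in\Pi),$$
and, for all real $z\ge M(\xi)$,
$$\varphi'(z)\ge\frac{1+e^{(\kappa-\xi)z}}{M(\xi)},\qquad\Big|\frac{\varphi(z)}{H(z)}-1\Big|\le\xi.$$

Changing the unit of $Y$ translates $z$, so any given right half-plane can be brought to $\Pi$. Nothing is assumed about the conditional law below depth $-1$. Let $\|\cdot\|_\beta$ be the usual Hölder norm on $B(x,1)$, involving derivatives of orders less than $\beta$.

**(A.2)** For every $x'\in B(x,1)$, $\varphi(\cdot|x')$ extends holomorphically to $\Pi$, and $\|\varphi(z|\cdot)\|_\beta\le M(1)e^{M(1)|z|}$ for $z\in\Pi$. In the bounded case, $\|y^*\|_\beta\le M(1)$.

**(A.3)** $1/M(1)\le g\le M(1)$ on $B(x,1)$.

Denote by $\mathcal P=\mathcal P(\kappa,H,\beta,M)$ the set of laws satisfying (A.1)–(A.3), and by $\mathcal P^*$ its subset in the bounded case. When $\kappa>0$, (A.1) gives $\varphi'\to\infty$ and $\varphi''/(\varphi')^2\to0$, so that $\gamma(x)=0$ by von Mises' criterion. The same is true of the examples below with $\kappa=0$.

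**Example 1** (Weibull-type tails). For gamma, Weibull, inverse Gaussian and Gaussian tails, $\varphi$ is a linear combination of $1$, $z$ and exponentials $e^{uz}$. Here $\kappa>0$ is the largest $u$, and $\tau=0$. The model also contains every density whose tail is proportional to $\exp\{-\int y^u\,dm(u)\}$, where $m$ is a finite positive measure on $[0,\kappa]$ with $\kappa$ in its support. Thus no rate of second-order convergence is imposed.

**Example 2** (Lognormal tails). Here $\varphi$ is quadratic, $\kappa=0$, $H(z)=z^2/(2\sigma^2)$ and $\tau=1/2$.

**Example 3** (Finite frontier). Suppose that the density of $y^*(x)-Y$ near zero is Fréchet, inverse gamma or inverse Gaussian. Then $\kappa>0$ and $\tau=0$. If it is lognormal, then $\kappa=0$ and $\tau=1/2$.

In these examples, (A.2) allows the shape and scale parameters to be $\beta$-Hölder functions of the covariate. The assumption (A.1) is nevertheless restrictive: the logistic and Gumbel laws do not satisfy it.

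Define
$$z_n=H^{-1}(\log n),\qquad K_n=2\sqrt{\frac{k_\tau\,z_n\log n}{\pi(1+\tau)}}.$$
To first order, $z_n$ is the depth of the maximum of $n$ observations from $f(\cdot|x)$.

The lower bounds are local. A *reference law* is a law under which $Y$ is independent of $X$, (A.3) holds, and (A.1) holds on the larger half-plane $\{\operatorname{Re}z>-3\}$.

**Theorem 1.**

*(i) Uniformly over $\mathcal P^*$, with probability tending to one, $y^*(x)\in\mathcal C_n$ and*
$$\sup_{y\in\mathcal C_n}|y-y^*(x)|\le\exp\big\{-\big(1-(2\beta+p+6)\varepsilon\big)K_n\big\}.$$
*In particular, this bound holds for $\hat y^*_n$.*

*(ii) Let $P_0$ be a reference law in the bounded case. There is a function $M$ such that $P_0\in\mathcal P^*$ and the following holds. For every $\eta>0$ there are laws $P_n\in\mathcal P^*$ for which every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\max_{P\in\{P_0,P_n\}}P\big(|T_n-y^*(x)|\ge e^{-(1+\eta)K_n}\big)\ge1/2.$$

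Since $\varepsilon$ is arbitrary, the minimax error is $e^{-(1+o(1))K_n}$. The upper bound does not use $\kappa$, $H$ or $M$, while the lower bound holds even when they are known.

For the risk measures, set $s=\beta/(2\beta+p)$ and
$$\nu(c)=\int_0^1\min\Big\{s,\ \frac1\pi\arcsin\Big(1\wedge\frac{k_\tau v^\tau}{c}\Big)\Big\}\,dv,\qquad c>0.\tag{4}$$

**Theorem 2.** *Suppose that $H^{-1}(\log(1/\alpha_n))/z_n\to c\in(0,\infty)$. Let $\mathcal R_n$ be $\mathrm{RVaR}(\alpha_n|x)$ or $\mathrm{RCTM}_b(\alpha_n|x)$ for a fixed $b>0$, and let $\hat{\mathcal R}_n$ be its estimator (3).*

*(i) For every $\eta>0$, if $\varepsilon$ is small enough in terms of $(\eta,c,\beta,p)$, then*
$$\sup_{P\in\mathcal P}P\big(|\hat{\mathcal R}_n-\mathcal R_n|>n^{-\nu(c)+\eta}\big)\to0.$$

*(ii) Let $P_0$ be a reference law, bounded or not. There is a function $M$ such that $P_0\in\mathcal P$ and the following holds. For every $\eta>0$ there are laws $P_n\in\mathcal P$, with the same endpoint as $P_0$, for which every sequence of estimators $T_n$ satisfies*
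$$\liminf_{n\to\infty}\max_{P\in\{P_0,P_n\}}P\big(|T_n-\mathcal R_n|\ge n^{-\nu(c)-\eta}\big)\ge1/2.$$

The level $\alpha_n=n^{-A}$ corresponds to $c=A^\tau$. Since $\mathcal R_n=n^{o(1)}$, the exponent is the same for relative errors. If $c\ge k_\tau/\sin(\pi s)$, the minimum in (4) is always its second term. Hence, for sufficiently remote levels, the dimension of the covariate has no effect on the exponent.

## 4 Applications

### 4.1 Estimation of extreme regression risk measures

Following [10], let $\mathrm{RCTE}=\mathrm{RCTM}_1$, $\mathrm{RCTV}=\mathrm{RCTM}_2-\mathrm{RCTM}_1^2$ and $\mathrm{RCTS}=\mathrm{RCTM}_3/\mathrm{RCTV}^{3/2}$. Minimax statements below are meant in the sense of Theorems 1 and 2.

**Corollary 1.** *Assume (A.1)–(A.3).*

*(i) If $\kappa>0$ and $\log(1/\alpha_n)=(\log n)^{c+o(1)}$ with $c\ge1$, the minimax exponent for RVaR, RCTE and every $\mathrm{RCTM}_b$ is*
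$$\min\Big\{\frac{\beta}{2\beta+p},\ \frac1\pi\arcsin\frac1c\Big\}.$$
*It equals $\beta/(2\beta+p)$ at every level $\alpha_n=n^{-A}$, $A>0$.*

*(ii) If $\tau=1/2$, $\beta\ge p/2$ and $\alpha_n=1/n$, the minimax exponent for these risk measures is $1/(2\pi)$.*

*(iii) Under the condition on $\alpha_n$ in Theorem 2, the upper bound of that theorem also holds for the plug-in estimators of RCTV and RCTS.*

For comparison, the estimators of [10] with bandwidth $h$ have rate at most $(nh^p\alpha_n)^{1/2}$, under conditions that do not involve analyticity. In the present model with $\kappa>0$, polynomial levels cost nothing in the exponent. The exponent starts to fall only when $c>1/\sin(\pi s)$.

### 4.2 Frontier estimation

**Corollary 2.** *Assume (A.1)–(A.3) in the bounded case. If $\kappa>0$, the minimax error for $y^*(x)$ is*
$$\exp\Big\{-(2+o(1))\sqrt{\frac{\log n\,\log\log n}{\pi\kappa}}\Big\}.$$
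*If $H(z)=z^2/(2\sigma^2)$, it is $\exp\{-(1+o(1))\sqrt{8\sigma/(3\pi)}\,(\log n)^{3/4}\}$.*

In the first case the error is smaller than every negative power of $\log n$, but no polynomial rate is possible.

Such a gain cannot come from smoothness and second-order conditions. Let $t$ be the distance to the endpoint, and start from $-\log f=t^{-\kappa}+\mathrm{const}$. Take $\rho>0$, $t_n=L^{-2/\kappa}$ and $\delta=t_n^{1+\rho}$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Lower the endpoint by $\delta$ and, with $t$ now measured from the new endpoint, set
$$-\log f=t^{-\kappa}+\chi(t/t_n)\{(t+\delta)^{-\kappa}-t^{-\kappa}\}+\mathrm{const}.$$
Up to the constant, this is $t^{-\kappa}(1+O(t^\rho))$ uniformly in $n$, with corresponding bounds on every derivative. The two densities are proportional outside a set of probability $o(1/n)$ under both. They cannot be distinguished, although their endpoints differ by a power of $\log n$.

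Two limitations should be noted. The results are first-order statements on the logarithmic scale, and their remainders may vanish very slowly, so no claim is made about moderate samples. Also, the half-plane of analyticity is treated as known.

## 5 Appendix: Proofs

Constants $C$ and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over $\mathcal P$, for fixed $\varepsilon$. When $\tau=0$, $w^{1/\tau}$ means $0$ for $w<1$ and $\infty$ for $w>1$. Given $X=x$, the depth of $Y$ has density $e^{\pm z-\varphi(z)}$ on $(-1,\infty)$, with the minus sign in the bounded case.

### 5.1 Preliminary results

**Lemma 1.** *Assume (A.1).*

*(i) On $\operatorname{Re}z\ge-3/4$, each derivative of $\varphi$ is $O(e^{\kappa\operatorname{Re}z+\xi|z|})$ for every $\xi>0$. As $z\to+\infty$, both $\log\varphi(z)$ and $\log\varphi'(z)$ equal $\kappa z+o(z)$.*

*(ii) We have $z_n\to\infty$, $z_n=o(K_n)$, $K_n=o(L)$ and $\log L=\kappa z_n+o(z_n)$. Moreover, $\varphi(wz_n)/L\to w^{1/\tau}$ locally uniformly in $w\ge0$, away from $w=1$ if $\tau=0$.*

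*(iii) $\varphi(u)/u\to\infty$, and $\varphi(u)-\varphi(z)\ge\varphi(u)/3$ for $u\ge2z$ and $z$ large.*

*(iv) $-\log\bar F(\Lambda(z|x)|x)=\varphi(z)+O(z)$ as $z\to\infty$.*

**Proof.** The upper bounds in (i) follow from (A.1) and Cauchy's estimates. The lower bound on $\varphi'$ is assumed, and integration over $[z-1,z]$ gives the one on $\varphi$.

By [3, Sections 1.5 and 2.4], $H$ is regularly varying with index $1/\tau>1$, or rapidly varying if $\tau=0$. Since $\varphi\sim H$ and $\varphi$ is eventually increasing, (ii) and (iii) follow.

For (iv), integrate the density of the depth. Over $[z,z+e^{-(\kappa+1)z}]$, $\varphi$ varies by $o(1)$, which bounds the tail probability from below. For the upper bound, use monotonicity on $[z,2z]$ and (iii) on $[2z,\infty)$. ∎

For $\lambda\ge0$ and $w>0$, define
$$U_\lambda(w)=\frac1\pi\int_0^\lambda\arcsin\big(1\wedge k_\tau v^\tau/w\big)\,dv.$$

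**Lemma 2.**

*(i) $U_\lambda(w)\ge(\lambda-w^{1/\tau})/2$, with equality if $w<k_\tau\lambda^\tau$. If $\tau=0$, the point $w=1$ is excluded.*

*(ii) $\nu(w)\le U_\lambda(w)+s(1-\lambda)$ for $\lambda\in[0,1]$.*

*(iii) The function $\nu$ is continuous and non-increasing, and $\nu(w/(1-\varepsilon))\ge\nu(w)-\sqrt\varepsilon$. There is $c_0=c_0(s)>0$ with $\nu(w)\ge c_0/w$ for $w\ge1$.*

*(iv) If $\tau>0$ and $w\ge c$, then $\nu(c)-\nu(w)\le(w^{1/\tau}-c^{1/\tau})/2$.*

**Proof.** Part (i) is immediate if $\tau=0$. If $\tau>0$, then
$$\frac1\pi\int_0^\infty\arccos\Big(1\wedge\frac{k_\tau v^\tau}{w}\Big)dv=\frac1\pi\Big(\frac w{k_\tau}\Big)^{1/\tau}\int_0^{\pi/2}(\cos u)^{1/\tau}du=\frac{w^{1/\tau}}2.\tag{5}$$
This gives (i), since $\arcsin=\pi/2-\arccos$.

Part (ii) follows by splitting (4) at $\lambda$. Part (iii) follows from $\arccos(1-\varepsilon)\le\pi\sqrt\varepsilon$, $\arcsin u\ge u$ and $k_\tau v^\tau\ge2v/\pi$.

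For (iv), let
$$I(w)=\int_0^\infty\Big\{s-\frac1\pi\arcsin(1\wedge k_\tau v^\tau/w)\Big\}_+dv.$$
The integrand is non-decreasing in $w$, so $\nu(c)-\nu(w)\le I(w)-I(c)$. By scaling, $I(w)=I(1)w^{1/\tau}$, and (5) gives $I(1)\le1/2$. ∎

The next lemma describes the operator (1). Let $\Omega_\rho=\{|z|\le\rho,\ \operatorname{Re}z\ge0\}$.

**Lemma 3.** *Let $\Phi=\Phi_{\mu,R}$, $\mathcal E=\mathcal E_{\mu,R}$, $m=\mu R/(1+\hat\tau)$ and $r>R$.*

*(i) $\operatorname{Re}\Phi$ lies in $[0,\pi\mu/2]$ on the right half-plane and vanishes on the imaginary axis. For $z>0$, on either side of the cut,*
$$\operatorname{Re}\Phi(z)=\mu\int_0^1\arcsin(1\wedge Rv^{\hat\tau}/z)\,dv,$$
*which is non-decreasing in $R$. For $|z|\ge2R$, $\Phi(z)=(m/z)\{1+O(R^2/|z|^2)\}$.*

*(ii) For every bounded measurable $D$,*
$$|\mathcal E[D](r)|\le\frac{R}{r-R}\,e^{-\Phi(r)}\sup_{(0,R)}e^{\operatorname{Re}\Phi}|D|.$$

*(iii) If $D$ is holomorphic near $\Omega_\rho$, where $\rho>R$ and $\rho\ne r$, then*
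$$\big|\mathcal E[D](r)-D(r)\mathbb I\{r<\rho\}\big|\le\frac{\rho}{r\wedge|\rho-r|}\,e^{-\Phi(r)}\sup_{\partial\Omega_\rho}|e^\Phi D|.$$

**Proof.** Part (i) lists properties of the principal arcsine, and (ii) is immediate.

For (iii), apply the residue theorem to $e^{\Phi(z)-\Phi(r)}D(z)/(r-z)$ on $\Omega_\rho\setminus[0,R]$. This function is bounded near zero. The boundary values of $e^\Phi$ on the cut are conjugate, so the two sides of the cut contribute (1). Therefore
$$\mathcal E[D](r)=D(r)\mathbb I\{r<\rho\}+\frac1{2\pi i}\int_{\partial\Omega_\rho}e^{\Phi(z)-\Phi(r)}\frac{D(z)}{r-z}\,dz.$$
The contour has length less than $2\pi\rho$, and its distance to $r$ is at least $r\wedge|\rho-r|$. ∎

All probabilistic arguments for the upper bounds are collected in the following lemma. Put
$$\bar f_j(y)=\sum_iw_{i,j}f(y|X_i),\qquad\bar\varphi_j(z)=-\log\bar f_j(\Lambda(z|x)),\qquad\bar\varphi_0=0.$$

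**Lemma 4.** *Uniformly over $\mathcal P$, the following statements hold on events of probability tending to one.*

*(i) For $1\le j\le J$, $\bar\varphi_j$ extends holomorphically to $\mathcal D=\{\operatorname{Re}z>-1/2,\ |z|<2K_n\}$, where $|\bar\varphi_j-\varphi|\le h_j^\beta n^{o(1)}$.*

*(ii) The case is declared correctly, $\hat\tau=\tau+o(1)$, $\hat\kappa=\kappa+o(1)$ and $\hat z_n=z_n(1+o(1))$. In the bounded case, $|Y^+-y^*(x)|\le e^{-3z_n/5}$.*

*(iii) Uniformly in $w>0$, $\operatorname{Re}\Phi_j(wz_n)=L\{U_{\lambda_j}(w/(1-\varepsilon))+o(1)\}$.*

*(iv) For $1\le l\le j\le J$, $0<z\le(1+\varepsilon)R_j$ and real $z'$ with $|z'-z|\le1/4$,*
$$|\hat\ell_l(\Lambda(z'|x))-\bar\varphi_l(z')|\le h_j^\beta\,n^{-\varepsilon/3}e^{-\operatorname{Re}\Phi_j(z)}.$$

**Proof.** Since $nh_J^p\ge n^{2\varepsilon}$, (A.3) and Chebyshev's inequality apply to the normalized local Gram matrices. Their eigenvalues lie in $[1/C,C]$ with probability tending to one. As usual [17, 19], the weights then reproduce polynomials of degree less than $\beta$, and
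$$\max_i|w_{i,j}|\le C/(nh_j^p),\qquad\sum_i|w_{i,j}|\le C.$$
We condition on such a design.

(i) Let $z\in\mathcal D$ and $x'\in B(x,h_1)$. In the bounded case, $(y^*(x')-y^*(x))e^z=o(1)$ because $K_n=o(L)$. The ratio $f(\Lambda(z|x)|x')/f(\Lambda(z|x)|x)$ therefore has the holomorphic extension
$$\exp\Big\{\varphi(z|x)-\varphi\big(z-\log[1+(y^*(x')-y^*(x))e^z]\,\big|\,x'\big)\Big\}.\tag{6}$$
In the unbounded case the logarithm is absent.

By Cauchy's formula, the $z$-derivatives of $\varphi(z|\cdot)$ satisfy the bound in (A.2), up to constants, on $\operatorname{Re}z\ge-3/4$. By the chain rule, the exponent in (6) has $\beta$-Hölder norm $e^{O(K_n)}=n^{o(1)}$ on $B(x,h_1)$. It vanishes at $x'=x$, so it is $o(1)$ on that cube. Hence (6) is $1+o(1)$ and has Hölder norm at most $n^{o(1)}$. By Taylor's formula, its weighted average is $1+O(h_j^\beta n^{o(1)})$. This proves (i).

*A deviation bound.* Let $y$ have depth in $[-1/4,K_n]$, and put $N_j(y)=nh_j^ph_1f(y|x)\le Cn$. By Lemma 1(i) and (6), there is a complex disc around $y$, of radius $e^{-CK_n}=n^{-o(1)}$, on which the relevant densities $f(\cdot|X_i)$ are holomorphic and bounded by $Cf(y|x)$. Cauchy's estimates and the vanishing moments of $\mathcal K$ give
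$$|\mathbb E\hat f_j(y)-\bar f_j(y)|\le f(y|x)\,n^{-1+o(1)}.$$
The summands of $\hat f_j(y)/f(y|x)$ are bounded by $C/N_j(y)$, and so is its variance. If $N_j(y)\ge L^2$, Bernstein's inequality [4] bounds the probability of a deviation exceeding $LN_j(y)^{-1/2}$ by $2e^{-L^2/C}$.

Take a union bound over a grid of mesh $n^{-3}$, and note that $\hat f_j$ and $\bar f_j$ have Lipschitz constants $O(n)$ on this range. With probability tending to one,
$$|\hat\ell_j(y)+\log\bar f_j(y)|\le CLN_j(y)^{-1/2}\tag{7}$$
for all $j\le J$ and all such $y$ with $N_j(y)\ge L^3$.

(ii) By (6) and Lemma 1(ii), each observation with $X_i\in B(x,h_1)$ has depth in $[3z_n/5,3z_n/5+1]$ with probability at least $n^{-3/5-o(1)}$. Since $nh_1^p\ge n^{3/4}$, such an observation exists with probability tending to one. In the bounded case we also have $Y^+\le y^*(x)+Ch_1^{\beta\wedge1}$, which gives the bound on $Y^+$. In the unbounded case, $Y^+\ge e^{3z_n/5}>\log L$. The case is thus declared correctly.

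The point $y_0$ has depth $o(1)$. From there until $\varphi$ first reaches $3L/5$, (i) and (7) give $\hat\ell_1=-\log f(\cdot|x)+o(1)$. For $u\in\{1/8,1/4,1/2\}$, the depth $\zeta_u$ of $\hat y_u$ therefore satisfies $\varphi(\zeta_u)=uL+o(1)$. Hence $\zeta_u\sim u^\tau z_n$.

For $u\le1/4$, Lemma 1 gives $\varphi'\le Le^{o(z_n)}$ on $[\zeta_u,\zeta_{2u}]$, so $\zeta_{2u}-\zeta_u\ge e^{-o(z_n)}$. Thus $d_u=\zeta_u+o(z_n)$ in both cases. The claims on $\hat\tau$, $\hat z_n$ and $\hat\kappa$ follow.

(iii) This follows from (ii), Lemma 3(i), and the fact that $u\mapsto\arcsin(1\wedge e^u)$ is bounded and uniformly continuous.

(iv) Here $w=z/z_n\le(1-\varepsilon^2)k_\tau\lambda_j^\tau+o(1)$. Lemmas 1(ii) and 2(i) give
$$N_l(\Lambda(z'|x))\ge n^{1-pj\varepsilon-\varepsilon-w^{1/\tau}-o(1)}=h_j^{-2\beta}\,n^{2U_{\lambda_j}(w)+\varepsilon-o(1)}.$$
Apply (7) and (iii), recalling that $U_{\lambda_j}$ is non-increasing. ∎

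The lower bounds use a bounded holomorphic function that is very small where observations are likely to fall. Fix $\lambda\in(0,3/2]$ and an integer $N\ge2$. Set
$$\mu=\frac{\lambda L}{\pi N},\qquad\varrho_l=\Big(1+\frac1N\Big)k_\tau\Big(\frac{\lambda l}N\Big)^\tau z_n,\qquad m_N=\mu\sum_{l=1}^N\varrho_l,$$
$$Q(z)=\prod_{l=1}^N2e^{-\pi\mu/2}\cosh\Big(\mu\arccos\frac{\varrho_l}{z+2}\Big).$$

**Lemma 5.** *The function $Q$ is holomorphic and bounded by $2^N$ on $\operatorname{Re}z>-2$, and is real on the real axis. Moreover:*

*(i) $\int_{-1}^\infty Q(z)^2e^{\pm z-\varphi(z)}dz\le n^{-\lambda+o(1)}$.*

*(ii) If $r/z_n\to\infty$, then $|Q|\ge2^{-N}\exp\{-(1+o(1))m_N/r\}$ on the boundary of $-2+\Omega_r$, except at $-2$.*

*(iii) For real $z\ge\varrho_N$, $Q(z)\ge\exp\{-\mu\sum_l\arcsin(\varrho_l/z)\}$.*

**Proof.** Since $\cosh$ is even, $\cosh(\mu\arccos\zeta)$ is holomorphic off $(-\infty,-1]$. Let $A_l=\mu\arcsin(\varrho_l/(z+2))$, so that $0\le\operatorname{Re}A_l\le\pi\mu/2$. The $l$th factor equals $e^{-A_l}+e^{A_l-\pi\mu}$. Its modulus is at most $2e^{-\operatorname{Re}A_l}$. For large $n$, it is at least $e^{-\operatorname{Re}A_l}/2$ wherever $\operatorname{Re}A_l\le\pi\mu/4$. This proves the first statements and (iii). It also proves (ii), because $\operatorname{Re}A_l=0$ on the vertical side and $|A_l|\sim\mu\varrho_l/r$ on the arc.

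For (i), let $z>-1$ and $w=(z+2)/z_n$. Comparing an upper Riemann sum with its integral gives
$$|Q(z)|\le2^Nn^{-U_\lambda(w/(1+1/N))}.$$
Suppose first that $z\le2z_n$. If $\tau>0$, Lemmas 1(ii) and 2(i) bound the integrand by $n^{-\lambda+o(1)}$. If $\tau=0$, the same bound holds: the value of $U_\lambda$ above is $\lambda/2$ when $w\le1+1/N$, and $\varphi(z)/L\to\infty$ otherwise. By Lemma 1, the integral over $z>2z_n$ is at most $n^{-2+o(1)}$. ∎

**Lemma 6.** *Let $\varphi$ satisfy (A.1). There is a function $M'$ with the following property. Let $\eta>0$, and let $D_n$ be holomorphic on $\operatorname{Re}z>-3/2$ and real on the real axis, with*
$$|D_n(z)|\le o(1)\,(1+e^{(\kappa-\eta)\operatorname{Re}z})$$
*uniformly as $n\to\infty$. Then, for large $n$, $\varphi+D_n$ satisfies (A.1) with $(\kappa,H,M')$.*

**Proof.** By Cauchy's estimate, $D_n'$ obeys the same bound on $\Pi$. Choose $z_1\ge M(1)$ with $\varphi\ge1$ on $[z_1,\infty)$. On this half-line, (A.1) and Lemma 1 show that
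$$\frac{1+e^{(\kappa-\eta)z}}{\varphi'(z)}\qquad\text{and}\qquad\frac{z(1+e^{(\kappa-\eta)z})}{\varphi(z)}$$
are bounded. Hence, for large $n$, we have $|D_n'|\le\varphi'/2$ and $|D_n(z)|\le\varphi(z)/z$ there, and $|D_n(z)|\le1+e^{\kappa\operatorname{Re}z}$ on $\Pi$. These three bounds do not involve $\eta$ and give (A.1). ∎

### 5.2 Proofs of main results

**Proof of Theorem 1(i).** Work on the event of Lemma 4. We have
$$(1+\varepsilon)^2\bar r^2=\frac{\mu_1R_1}{1+\hat\tau}\sim(1-\varepsilon)\lambda_1^{1+\tau}K_n^2/4.\tag{8}$$
Let $r\in[\hat z_n/5,\bar r]$. Uniformly in this range, $r\to\infty$ and $R_\pm(r)/r=O(r/L)\to0$.

Write $\mathcal E_\pm$ and $\Phi_\pm$ for the operators and kernels in $T(y,r)$. Put $r_\pm=(1\pm\varepsilon)r$ and $\mathcal T[D]=\mathcal E_+[D](r)-\mathcal E_-[D](r)$. By Lemma 3(i),
$$\Phi_\pm(z)=r_\pm^2/z+o(r)\qquad\text{for }|z|\ge r/2.\tag{9}$$

Let $\delta=y^*(x)-y$, and suppose that $|\delta|\le e^{-(2-4\varepsilon)r}$. The depth of $y-e^{-z}$ is $\zeta(z)=z-\log(1+\delta e^z)$, which equals $z+o(1)$ on $\Omega_{r/2}$. Decompose
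$$\psi_y=D_0-\delta D_1+D_2+D_3+D_4,$$
where
$$D_0=e^{-\hat\kappa z}\varphi(z),\qquad D_1=e^{(1-\hat\kappa)z}\varphi'(z),\qquad D_2=e^{-\hat\kappa z}\{\varphi(\zeta(z))-\varphi(z)+\delta e^z\varphi'(z)\},$$
$$D_3=e^{-\hat\kappa z}(\bar\varphi_1-\varphi)(\zeta(z)),\qquad D_4=e^{-\hat\kappa z}\{\hat\ell_1(y-e^{-z})-\bar\varphi_1(\zeta(z))\}.$$

*The term $D_0$ is reproduced by both operators.* Take $\rho=2r/\varepsilon^2$. By (A.1) and $\hat\kappa=\kappa+o(1)$, $|D_0|\le e^{o(r)}$ on $\Omega_\rho$. Lemma 3(iii) and (9) give
$$|\mathcal E_\pm[D_0](r)-D_0(r)|\le\exp\{-(1-\varepsilon)^2(1-\varepsilon^2/2)r+o(r)\}.$$
Hence $|\mathcal T[D_0]|\le e^{-(1-2\varepsilon)r}$ for large $n$.

*The term $D_1$ is reproduced by one operator only.* On $\Omega_{2r}$ we have $|D_1(z)|\le e^{\operatorname{Re}z+o(r)}$, while $D_1(r)=e^{r+o(r)}$ by Lemma 1(i). Apply Lemma 3(iii) to $\mathcal E_\pm$ with $\rho=r_\pm$. In both cases the remainder is at most
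$$\exp\{2r_\pm-r_\pm^2/r+o(r)\}=\exp\{(1-\varepsilon^2)r+o(r)\}.$$
Since $r_-<r<r_+$, we get $\mathcal T[D_1]=D_1(r)(1+o(1))=e^{r+o(r)}$.

*The remaining terms are negligible.* By Taylor's formula, $|D_2|\le\delta^2e^{r+o(r)}$ on $\Omega_{r/2}$. Lemma 3(iii) with $\rho=r/2$ gives
$$|\mathcal T[D_2]|\le\delta^2\exp\{r+(1+\varepsilon)^2r+o(r)\}\le|\delta|e^{r/2},$$
since $\varepsilon\le1/28$. The same contour, Lemma 4(i) and $r=o(L)$ give $|\mathcal T[D_3]|\le n^{-\varepsilon\beta+o(1)}$. As $R_\pm(r)\le R_1$, Lemma 3(i)–(ii) and Lemma 4(iv) give $|\mathcal T[D_4]|\le n^{-\varepsilon/3}$. The last two bounds are $o(e^{-r})$.

Altogether,
$$T(y,r)=-\delta\,e^{r+o(r)}+O(e^{-(1-2\varepsilon)r}).\tag{10}$$
Taking $\delta=0$ and using Lemma 4(ii) shows that $y^*(x)\in\mathcal C_n$.

Now let $|y-Y^+|\le e^{-\hat z_n/2}$ and $|\delta|\ge e^{-(2-4\varepsilon)\bar r}$. Since $|\delta|\le2e^{-\hat z_n/2}$, the number $r=\log(1/|\delta|)/(2-4\varepsilon)$ lies in $[\hat z_n/5,\bar r]$. For this $r$, (10) gives
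$$|T(y,r)|=e^{-(1-4\varepsilon)r+o(r)}>e^{-(1-3\varepsilon)r},$$
so $y\notin\mathcal C_n$. Finally, (8) yields, for large $n$,
$$(2-4\varepsilon)\bar r\ge(1-2\varepsilon)(1-\varepsilon)^2\lambda_1K_n\ge\{1-(2\beta+p+6)\varepsilon\}K_n.\qquad∎$$

**Proof of Theorem 1(ii).** We may take $\eta\le1$ and prove the statement with $4\eta$ in place of $\eta$. Put
$$r=(1+\eta)K_n/2,\qquad\delta=e^{-(1+3\eta)K_n},\qquad\Omega=-2+\Omega_r.$$
Take $\lambda=1+1/N$ in Lemma 5. The ratio $4m_N/K_n^2$ does not depend on $n$ and tends to one as $N\to\infty$. Fix $N$ such that $m_N\le r^2$.

Measured from the lower endpoint $y^*(x)-\delta$, the density $f_0$ of $Y$ under $P_0$ is described by $\varphi^\delta(z)=\varphi(z-\log(1+\delta e^z))$. We approximate this function by one that is holomorphic in a half-plane. The function
$$G(z)=e^{-(\kappa-\eta)z}\{\varphi^\delta(z)-\varphi(z)\}$$
is holomorphic near $\Omega$, and $|G|\le\delta e^{(1+\eta)r+o(r)}$ on $\Omega$. By Lemma 5(ii),
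$$\int_{\partial\Omega}\Big|\frac{G(w)}{Q(w)}\Big|\,|dw|\le\delta e^{(2+\eta)r+o(r)}\le e^{-\eta K_n/2}.\tag{11}$$
Define
$$\tilde G(z)=\frac1{2\pi i}\int_{\partial\Omega}\frac{G(w)}{Q(w)}\,\frac{Q(w)-Q(z)}{w-z}\,dw.$$
This function is holomorphic on $\operatorname{Re}z>-2$ and real on the real axis. For $\operatorname{Re}z>-3/2$, the divided difference is bounded by a constant: use $|Q|\le2^N$ if $|w-z|\ge1/4$, and Cauchy's estimate otherwise. Thus $|\tilde G|\le Ce^{-\eta K_n/2}$ there.

For $-1<z\le2z_n$, Cauchy's formula gives
$$G(z)-\tilde G(z)=\frac{Q(z)}{2\pi i}\int_{\partial\Omega}\frac{G(w)}{Q(w)(w-z)}\,dw.$$
Set $\varphi_n(z)=\varphi(z)+e^{(\kappa-\eta)z}\tilde G(z)$. By (11) and $z_n=o(K_n)$,
$$|\varphi_n-\varphi^\delta|\le o(1)\,|Q|\quad\text{and}\quad\varphi^\delta-\varphi=o(1)\qquad\text{on }(-1,2z_n].\tag{12}$$

Let $f_n(y^*(x)-\delta-e^{-z})=e^{-\varphi_n(z)}$ for $z>-1$. Let $f_n=f_0$ below this range and $f_n=0$ above it. We have $\varphi_n=\varphi(1+o(1))$ uniformly on $[2z_n,\infty)$. Hence both $f_n$ and $f_0$ have mass at most $n^{-2+o(1)}$ above $y^*(x)-\delta-e^{-2z_n}$. With (12) and Lemma 5(i), this gives
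$$\int(\sqrt{f_n}-\sqrt{f_0})^2\le n^{-1-1/N+o(1)}=o(1/n).$$

Normalizing $f_n$ preserves this order and adds a constant $o(1)$ to $\varphi_n$. Let $P_n$ be the law under which $Y$ has the normalized density and is independent of $X$, with the same $g$. Lemma 6 gives (A.1), and (A.2) follows by enlarging $M(1)$. Thus $P_n\in\mathcal P^*$ for large $n$, with $M$ depending on $P_0$ only.

The total variation distance between the laws of the two samples tends to zero, while the frontiers differ by $\delta\ge2e^{-(1+4\eta)K_n}$. Le Cam's two-point argument [19, Chapter 2] concludes the proof. ∎

**Proof of Theorem 2(i).** We may assume $\eta<\nu(c)$. Work on the event of Lemma 4, and let $\zeta(z)$ be the depth of $\hat\Lambda(z)$. In the unbounded case, $\zeta(z)=z$. In the bounded case, Theorem 1(i) gives $|\hat y_n^*-y^*(x)|\le e^{-3K_n/4}$. In both cases, $\zeta$ is holomorphic near $\Omega_{K_n/2}$ and equals $z+o(1)$ there.

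*Step 1: the density.* Let $D_j=(\bar\varphi_j-\bar\varphi_{j-1})\circ\zeta$. By Lemma 4(i) and (A.1), $|D_j|\le h_{j-1}^\beta n^{o(1)}$ on $\Omega_{K_n/2}$, where $h_0=1$. On the boundary of this set, $\operatorname{Re}\Phi_j=O(Lz_n/K_n)=o(L)$.

Let $0<z\le\varepsilon^{-1/2}\hat z_n$ and $w=z/z_n$. Then
$$|\tilde D_j(z)-D_j(z)|\le h_{j-1}^\beta\,e^{-\operatorname{Re}\Phi_j(z)}\,n^{o(1)}.$$
For $z\le(1+\varepsilon)R_j$ this is Lemma 4(iv). For larger $z$, apply Lemma 3(ii) and Lemma 4(iv) to $\hat D_j-D_j$, and Lemma 3(iii) with $\rho=K_n/2$ to $D_j$.

The definitions of $\lambda_j$ and $J$ give
$$h_{j-1}^\beta\le n^{-s(1-\lambda_j)+(\beta+1)\varepsilon},\qquad h_J^\beta\le n^{-s+(\beta+1)\varepsilon}.$$
Also $\sum_jD_j=\bar\varphi_J\circ\zeta$. By Lemma 2(ii) and Lemma 4(i) and (iii),
$$\Big|\log\frac{\tilde f(\hat\Lambda(z))}{f(\hat\Lambda(z)|x)}\Big|\le n^{-\nu(w/(1-\varepsilon))+(\beta+1)\varepsilon+o(1)}.$$
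In this range, $\nu(w/(1-\varepsilon))\ge c_0\sqrt\varepsilon/3$. For small $\varepsilon$ the right-hand side therefore tends to zero. Lemma 2(iii) then gives, again for small $\varepsilon$,
$$\Big|\frac{\tilde f(\hat\Lambda(z))}{f(\hat\Lambda(z)|x)}-1\Big|\le n^{-\nu(w)+\eta/4}.\tag{13}$$

*Step 2: integration.* Let $q=\mathrm{RVaR}(\alpha_n|x)$ have depth $z_\alpha$. By Lemma 1(iv),
$$z_\alpha\sim cz_n,\qquad f(q|x)=\alpha_nn^{o(1)}.\tag{14}$$
Uniformly for $z=wz_n\ge z_\alpha$ with $w$ bounded,
$$\varphi(z)-\varphi(z_\alpha)\ge L\{\nu(c)-\nu(w)-o(1)\}.\tag{15}$$
If $\tau>0$, this follows from Lemmas 1(ii) and 2(iv). If $\tau=0$, the left-hand side is non-negative, and its ratio to $L$ diverges when $w$ exceeds $\max(c,1)$ by a fixed amount. Since $\nu$ is continuous, and constant on $(0,1]$, (15) holds in this case too.

Let $d=n^{-\nu(c)+2\eta/3}$. By Lemma 1(i), $f(\cdot|x)\sim f(q|x)$ on $[q-d,q+d]$. At depths $O(z_n)$, both $y^b$ and $\Lambda'$ are $n^{o(1)}$. If $\varepsilon^{-1/2}>2c+5$, Lemma 1(ii)–(iii) show that the integral of $(1+y^b)f(y|x)$ to the right of the support of $\tilde f$ is at most $\alpha_nn^{-1+o(1)}$. Combining these facts with (13)–(15),
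$$\int_{q-d}^\infty(1+y^b)\,|\tilde f(y)-f(y|x)|\,dy\le\alpha_n\,n^{-\nu(c)+\eta/3}.\tag{16}$$

On the other hand, $|\bar F(q\pm d|x)-\alpha_n|=\alpha_nd\,n^{o(1)}$, which exceeds the bound in (16). Hence $|\widehat{\mathrm{RVaR}}(\alpha_n|x)-q|\le d$. The error on the tail moment is then at most
$$n^{-\nu(c)+\eta/3}+\frac1{\alpha_n}\int_{q-d}^{q+d}y^bf(y|x)\,dy\le n^{-\nu(c)+\eta}.\qquad∎$$

**Proof of Theorem 2(ii).** It suffices to treat small $\eta$, with $4\eta$ in place of $\eta$. Let
$$\lambda=\sup\Big\{v\in(0,1]:\ \frac1\pi\arcsin(1\wedge k_\tau v^\tau/c)<s\Big\},\qquad\sup\emptyset=0.$$
Then $\nu(c)=U_\lambda(c)+s(1-\lambda)$. Let $f_0$, $q$ and $z_\alpha$ refer to $P_0$.

If $\lambda>0$, take $Q$ from Lemma 5. If $\lambda=0$, take $Q(z)=-e^{-z}$. Let $V(y)=Q(z)$ if $y$ has depth $z>-1$, and $V(y)=0$ otherwise. Put $\bar V=\int Vf_0$. We claim that, for a suitable $N$ and large $n$,
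$$\int V^2f_0\le n^{-\lambda+o(1)},\qquad V-\bar V\ge n^{-U_\lambda(c)-2\eta}\quad\text{at all depths }z\ge z_\alpha.\tag{17}$$

This is clear if $\lambda=0$, since $\bar V$ is then a negative constant. If $\lambda>0$, the first bound is Lemma 5(i). Moreover, $k_\tau\lambda^\tau\le c\sin(\pi s)<c$. For $N$ large, Lemma 5(iii) thus gives $Q\ge n^{-U_\lambda(c)-\eta}$ on $[z_\alpha,\infty)$. Finally, $|\bar V|\le n^{-\lambda/2+o(1)}$ is negligible for small $\eta$, because $U_\lambda(c)\le s\lambda<\lambda/2$. This proves (17).

Let $h=n^{-(1-\lambda)/(2\beta+p)}$. Let $\chi$ be smooth and supported in $[-1,1]^p$, with $\chi(0)=1$. Define $P_n$ by keeping $g$ and setting
$$f_n(y|x')=f_0(y)\Big\{1+n^{-\eta}h^\beta\chi\Big(\frac{x'-x}h\Big)(V(y)-\bar V)\Big\}.$$
As a function of the depth, the logarithm of the bracket extends holomorphically to $\operatorname{Re}z>-2$. Its $\beta$-Hölder norm in $x'$ is $O(n^{-\eta})$, uniformly in $z$. By Lemma 6, $P_n\in\mathcal P$ for large $n$, with $M$ depending on $P_0$ only. The chi-square divergence of $P_n$ from $P_0$ is at most
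$$Cn^{-2\eta}h^{2\beta+p}n^{-\lambda+o(1)}=o(1/n).$$

Let $\Delta=n^{-\nu(c)-3\eta}$. By (17), $f_n(\cdot|x)\ge(1+\Delta)f_0$ above $q$. Write $q_n(u)$ and $q_0(u)$ for $\mathrm{RVaR}(u|x)$ under $P_n$ and $P_0$. Then
$$q_n(u)\ge q_0\big(u/(1+\Delta)\big)\ge q_0(u)\qquad(0<u\le\alpha_n).$$
By (14) and monotonicity, $f_0\le\alpha_nn^{o(1)}$ above $q$. Hence $q_n(u)-q_0(u)\ge\Delta n^{-o(1)}$ for $u\in[\alpha_n/2,\alpha_n]$. On that interval, $1\le q_0(u)\le n^{o(1)}$. Since
$$\mathrm{RCTM}_b(\alpha_n|x)=\frac1{\alpha_n}\int_0^{\alpha_n}\mathrm{RVaR}(u|x)^b\,du,$$
the tail moments also differ by at least $\Delta n^{-o(1)}$. Le Cam's two-point argument concludes the proof. ∎

**Proof of Corollary 1.** If $\kappa>0$, Lemma 1(i) gives $H^{-1}(u)\sim(\log u)/\kappa$. Thus $\tau=0$, and (i) follows from (4).

For (ii), $k_{1/2}=2^{-1/2}$, $c=1$ and $s\ge1/4$, so
$$\nu(1)=\frac1\pi\int_0^1\arcsin\sqrt{v/2}\,dv=\frac1{2\pi}.$$

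For (iii), the tail moments are $n^{o(1)}$ by Lemma 1 and (14). The density of $Y$ given $Y>q$ and $X=x$ is at most $n^{o(1)}$, so $\mathrm{RCTV}\ge n^{-o(1)}$. The plug-in maps therefore multiply polynomially small errors by at most $n^{o(1)}$. ∎

**Proof of Corollary 2.** In the definition of $K_n$, substitute $\tau=0$ and $z_n\sim(\log L)/\kappa$ in the first case. In the second, substitute $\tau=1/2$ and $z_n=\sigma\sqrt{2L}$. ∎
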